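# Nasty facets that survive subexponential reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the large facet coefficients of the linear ordering, acyclic subgraph and cut polytopes on $n$ nodes cannot be removed by introducing other 0/1 variables, unless exponentially many are used. For large $n$, every 0/1-polytope in $\mathbb R^N$ with $N\le 2^{n/100}$ that projects onto one of these polytopes has at least $2^{n/25}$ facets that require an integer coefficient of absolute value larger than $2^{n/100}$. This follows from a lower bound on a measure of geometric complexity that is at most the extension complexity and does not depend on the choice of variables. The measure is polynomial for the matching polytope, $2^{\Theta(n)}$ for the three polytopes above, and $2^{\Omega(n/\log n)}$ for the traveling salesman polytope. No complexity assumption is used.

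*Key words and phrases.* facet, 0/1-polytope, extended formulation, linear ordering polytope, cut polytope, discrepancy.

## 1. Introduction

The classical complete descriptions of polyhedral combinatorics, such as those for matchings, matroid intersections and dijoins, have exponentially many inequalities. What makes them useful is that each inequality is simple: its coefficients are $0$ or $\pm1$ [20]. Nobody expects such a description for an NP-hard problem. Fiorini [9] asked how one could prove this by geometric means, and pointed out that a definition of the 'geometric complexity' of a 0/1-polytope was missing. He proposed two indicators, the number of facets and the size of their coefficients. He then gave a procedure for recycling facets of arbitrary 0/1-polytopes into facets of the acyclic subgraph polytope.

The first indicator is by now well understood. Castillo and Ferroni [5] constructed explicit 0/1-polytopes with almost factorially many facets. The number of facets can also be made independent of the choice of variables, by minimizing it over all polytopes that project onto the given one. This is the *extension complexity* of Yannakakis [23]. Fiorini, Massar, Pokutta, Tiwary and de Wolf [10] proved that it is exponential for the cut polytope. However, Rothvoss [19] proved the same for the matching polytope. So a lower bound on extension complexity does not exclude a description as good as Edmonds' [8].

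The second indicator has been studied in the original variables; see [24], or [18] for a recent instance. The following example shows why this is not enough.

**Example 1.** By results of Alon and Vũ [2], see [24], some hyperplanes spanned by 0/1-points of $\mathbb R^d$ require integer coefficients of size $d^{d/2-o(d)}$. Such a hyperplane supports a facet of a 0/1-simplex. But this simplex is a projection of $\{z\in\mathbb R^{d+1}: z\ge0,\ \sum_i z_i=1\}$. A change of variables has removed all large coefficients.

Could the same happen to the linear ordering polytope, if we allowed many new variables and any number of constraints? We prove that it cannot, as long as the number of variables is subexponential.

A *formulation* of a polytope $P$ consists of a finite system of linear inequalities and equations in $N$ variables, an affine map $\pi$ sending its solution set onto $P$, and, for each vertex $x$ of $P$, a solution $z_x$ with $\pi(z_x)=x$. We call $z_x$ the *lift* of $x$. The *spread* of an inequality is the ratio between the largest and the smallest positive slack that it takes at the lifts. (It is $1$ if there is no positive slack.) If the lifts are 0/1-points and the inequality is integral with small coefficients, then its spread is small.

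We define the *geometric complexity* $\mathrm{gc}(P)$ as the least integer $r\ge1$ such that $P$ has a formulation with at most $r$ variables in which at most $r$ inequalities have spread larger than $r$. Inequalities of small spread are thus free of charge.

**Theorem 1.** *Let $P$ be the linear ordering, acyclic subgraph, dicycle covering or cut polytope on $n\ge12$ nodes, and let $\Delta\ge1$. If $P$ has a formulation with $N$ variables in which at most $k$ inequalities have spread larger than $\Delta$, then*
$$(N+1)^{3/2}\Delta+nk\ \ge\ \tfrac1{10}\,2^{n/24}.$$
*Moreover, $\mathrm{gc}(P)=2^{\Theta(n)}$.*

**Corollary 2.** *Let $P$ be as in Theorem 1, with $n$ sufficiently large. Let $Q\subseteq\mathbb R^N$ be a 0/1-polytope that has $P$ as an affine image, where $N\le2^{n/100}$. Then at least $2^{n/25}$ facets of $Q$ have both of the following properties:*

- *(i) every integral inequality defining the facet has a coefficient of absolute value larger than $2^{n/100}$;*
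- *(ii) every inequality defining the facet has more than $n/(100\log N)$ distinct coefficients.*

Logarithms are to base 2. For other problems we lose a logarithmic factor in the exponent.

**Theorem 3.** *There is a constant $c>0$ such that, for all large $n$, each of the following polytopes has geometric complexity at least $2^{cn/\log n}$:*

- *(i) the stable set polytope of some graph with at most $n$ vertices and edges in total;*
- *(ii) the acyclic subgraph polytope of some digraph with at most $n$ arcs;*
- *(iii) some knapsack polytope with at most $n$ variables;*
- *(iv) the symmetric traveling salesman polytope on $n$ nodes.*

These results are of interest for the following reasons.

- The measure gc is polynomial for every 0/1-polytope described by integral inequalities with polynomially bounded coefficients. It is also polynomial for every polytope with a compact extended formulation. Theorem 1 excludes both kinds of description, and any mixture of them.
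- The additional variables are arbitrary. They may be products of original variables, states of a dynamic program, or functions that are hard to compute. We know of no earlier superpolynomial bound that allows both arbitrary additional variables and arbitrarily many constraints.
- For Boolean constraint problems, gc separates the polynomial cases from the NP-hard ones exactly (Theorem 13).

All these bounds come from a single five-dimensional polytope, which is built from a grid in the plane. The proof has four phases.

*Phase 1.* Associate a valid inequality with each line in the plane. Its slack at a grid point is the squared offset of the point from the line.

*Phase 2.* Write this inequality as a nonnegative combination of the inequalities of a given formulation, and discard the small multipliers. What remains distinguishes points near the line from points farther away. If the spreads are small, it does so through a matrix of small trace norm.

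*Phase 3.* Show that the signed matrix recording near and far pairs has small spectral norm.

*Phase 4.* Compare the two norms.

Section 2 contains the preliminaries, Section 3 carries out the four phases, and Section 4 derives the results stated above. Section 5 discusses their limits.

We end with the closest earlier work. The rectangle covering bound used in [10] does distinguish the cut polytope from the matching polytope, for which it is polynomial [23]. But the inequalities that witness it have small coefficients, so they are free in our setting. Avis and Tiwary [3] study extension complexity after discarding a given family of inequalities in the original variables. Göös, Jain and Watson [12] proved the bound of Theorem 3(i) for extension complexity.

Phases 3 and 4 use the discrepancy method of communication complexity; see Linial and Shraibman [16]. The fact that large weights can force exponentially small discrepancy goes back to Goldmann, Håstad and Razborov [11], Buhrman, Vereshchagin and de Wolf [4], and Sherstov [21]. Hatami, Hosseini and Lovett [14] showed that this already happens for points and lines in the plane; see also [1]. Our Lemma 11 is a variant of their idea, in which the two kinds of pairs lie at very different distances. The link with formulations in Phase 2 appears to be new.

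## 2. Preliminaries

**2.1. Formulations.** We write $P\preceq P'$ if $P$ is an affine image of a nonempty face of $P'$. This relation is transitive.

**Lemma 4.** *If $P\preceq P'$, then every formulation of $P'$ yields a formulation of $P$ with the same variables and inequalities, in which no spread is larger than before. In particular, $\mathrm{gc}(P)\le\mathrm{gc}(P')$.*

*Proof.* Let $P=\alpha(F)$, where the face $F$ is cut out of $P'$ by an equation $h(x)=0$. Add the equation $h(\pi(z))=0$ and replace $\pi$ by $\alpha\circ\pi$. Each vertex of $P$ is the image of a vertex of $F$, whose lift we keep. The new lifts are among the old ones, so no spread increases. □

A formulation with at most $r$ variables and at most $r$ inequalities shows that $\mathrm{gc}(P)\le r$. Hence gc is at most the extension complexity, for polytopes of positive dimension. The next lemma relates spreads to coefficients.

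**Lemma 5.** *Consider a formulation with $N$ variables whose lifts are 0/1-points, and one of its inequalities $c\cdot z\ge\beta$.*

- *(i) If $c$ and $\beta$ are integral, then its spread is at most $1+\|c\|_1$.*
- *(ii) Suppose that the solution set $Q$ is a 0/1-polytope and that the inequality defines a facet of $Q$. If the entries of $c$ take exactly $h$ distinct values, then its spread is at most $N^{2h}$.*

*Proof.* (i) The slacks are integers, and any two of them differ by at most $\|c\|_1$.

(ii) Group the variables according to their coefficients, and let $\sigma(z)$ be the vector of the $h$ group sums. Drop coordinates of $\sigma$ that are affine functions of the remaining ones on $Q$. Then $\sigma(Q)$ is a full-dimensional polytope in $[0,N]^j$ with integral vertices, for some $j\le h$.

On $Q$, the slack is an affine function of $\sigma(z)$. So the given facet is the preimage of a proper face of $\sigma(Q)$. This face is a facet: otherwise, the preimage of a facet containing it would lie strictly between the given facet and $Q$. Let $w_1,\dots,w_j$ be affinely independent vertices of this face. The slack at $z\in Q$ is proportional to
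$$\det(w_2-w_1,\dots,w_j-w_1,\sigma(z)-w_1).$$
At a lift, this is an integer of absolute value at most $j!\,N^j\le N^{2h}$. □

By (i), a 0/1-polytope in $\mathbb R^d$ described by integral inequalities with coefficients $0,\pm1$ has geometric complexity at most $d+1$. This applies to the matching polytope.

**2.2. Matrix norms.** We denote by $\|M\|$ the largest singular value of a real matrix $M$, and by $\|M\|_{\rm tr}$ the sum of its singular values. Both are norms. We use three standard facts.

- (N1) $\sum_{i,j}B_{ij}M_{ij}\le\|B\|\,\|M\|_{\rm tr}$.
- (N2) If $M$ is an $R\times C$ matrix of rank at most $\rho$ with entries in $[-\mu,\mu]$, then $\|M\|_{\rm tr}\le\mu\sqrt{\rho RC}$.
- (N3) $\|B\|^2$ is at most the largest $\ell_1$-norm of a row of $B^{\mathsf T}B$.

The following lemma is also well known.

**Lemma 6.** *Let $M$ be an $R\times C$ matrix with 0/1 entries, where $C=2^e$. If the columns can be ordered so that the ones of each row form an initial segment, then $\|M\|_{\rm tr}\le(e+1)\sqrt{RC}$.*

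*Proof.* Every initial segment is a disjoint union of dyadic intervals of distinct lengths. So $M=M_0+\dots+M_e$, where each row of $M_j$ is zero or is the indicator of a dyadic interval of length $2^j$. The matrix $M_j$ consists of all-one blocks on pairwise disjoint sets of rows and of columns. If the blocks have sizes $R_i\times C_i$, then $\|M_j\|_{\rm tr}=\sum_i\sqrt{R_iC_i}\le\sqrt{RC}$. □

**2.3. The polytopes.** We denote by $P^n_{\rm LO}$, $P^n_{\rm AC}$ and $P^n_{\rm DC}$ the convex hulls of the characteristic vectors of the linear orders, the acyclic arc sets and the dicycle covers of the complete digraph on $n$ nodes. The last two are affinely equivalent, and both have $P^n_{\rm LO}$ as a face [9]. The cut polytope $P^n_{\rm CUT}$ is the convex hull of the characteristic vectors of the cuts of $K_n$. The *Boolean quadric polytope* is
$$P^n_{\rm BQ}=\operatorname{conv}\{(y_iy_j)_{1\le i\le j\le n}:y\in\{0,1\}^n\}.$$

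**Proposition 7** (De Simone [7], Maksimenko [17]). *The polytope $P^n_{\rm BQ}$ is affinely equivalent to $P^{n+1}_{\rm CUT}$, and also to a face of $P^{2n}_{\rm LO}$.* □

## 3. The lower bound

Let $m\ge1$ and $q=2^m$. Consider the grid
$$X=\{0,\dots,q^5-1\}\times\{0,\dots,q-1\}.$$
For $p=(u,v)\in X$, let $\nu(p)=(u,v,u^2,uv,v^2)$, and put
$$\Pi_m=\operatorname{conv}\{\nu(p):p\in X\}.$$
Every polynomial of degree at most two in $p$ is an affine function of $\nu(p)$. Applying this to the squared distance from a given grid point shows that every $\nu(p)$ is a vertex of $\Pi_m$.

**Proposition 8.** *Let $\Delta\ge1$. If $\Pi_m$ has a formulation with $N$ variables in which at most $k$ inequalities have spread larger than $\Delta$, then*
$$(N+1)^{3/2}\Delta+(6m+1)k\ \ge\ \tfrac17\,2^{m/2}.\tag{1}$$
*In particular, $\mathrm{gc}(\Pi_m)=\Omega(2^{m/5})$.*

The rest of this section proves the proposition. We fix such a formulation and denote the left-hand side of (1) by $Y$. We may assume that
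$$(N+1)\Delta<q^2,\tag{2}$$
since otherwise (1) is immediate.

**Phase 1: Choosing the inequalities.** Let
$$L=\{(a,b)\in\mathbb Z^2:0\le a<q^4,\ -q^5\le b<2q^5\}.$$
We think of $\ell=(a,b)\in L$ as the line $u+av=b$. The *offset* of $p=(u,v)$ from $\ell$ is
$$s(\ell,p)=u+av-b.$$
Let $f_\ell$ be the affine function on $\mathbb R^5$ with $f_\ell(\nu(p))=s(\ell,p)^2$. The inequality $f_\ell\ge0$ is valid for $\Pi_m$.

We call the pair $(\ell,p)$ *near* if $0\le s(\ell,p)<q^2$, and *far* if $q^3\le s(\ell,p)<q^3+q^2$. Most pairs are neither.

**Lemma 9.** *We have $|L|\,|X|=3q^{15}$. If $p=(u,v)\in X$, $0\le a<q^4$ and $0\le s<q^3+q^2$ are integral, then $(a,u+av-s)\in L$. There are exactly $q^{12}$ far pairs.*

*Proof.* We have $|L|=3q^9$ and $|X|=q^6$. The second statement follows from $0\le u+av<2q^5$ and $q^3+q^2\le q^5$. Hence a far pair is determined by a free choice of $p$, of $a$, and of one of $q^2$ offsets. This gives $q^6\cdot q^4\cdot q^2$ pairs. □

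**Phase 2: Discarding the small multipliers.** This is the only phase in which the formulation is used.

**Lemma 10** (Truncation Lemma). *There is a nonnegative matrix $M$, indexed by $L\times X$, that is zero on all near pairs, is at least $1$ on all far pairs, and satisfies*
$$\|M\|_{\rm tr}\le Y\sqrt{|L|\,|X|}.$$

*Proof.* Add the inequality $1\ge0$, which has spread $1$, to the formulation. For each inequality $i$, let $g_i(p)$ be its slack at the lift of $\nu(p)$. We ignore the inequalities for which $g_i$ vanishes identically, and scale the others so that the smallest positive value of $g_i$ is $1$. Call $i$ *tame* if its spread is at most $\Delta$, and *wild* otherwise. For tame $i$ we have
$$g_i(p)\in\{0\}\cup[1,\Delta]\qquad\text{for all }p\in X.\tag{3}$$
All functions $g_i$ belong to one vector space of dimension at most $N+1$, namely the space obtained by evaluating affine functions on $\mathbb R^N$ at the lifts.

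Fix $\ell\in L$. The affine function $f_\ell\circ\pi$ is nonnegative on the solution set of the formulation. By Farkas' lemma, it is a nonnegative combination of the inequalities plus a linear combination of the equations. Evaluating at the lifts, where the equations hold, we obtain multipliers $\lambda_{\ell i}\ge0$ such that
$$s(\ell,p)^2=\sum_i\lambda_{\ell i}\,g_i(p)\qquad\text{for all }p\in X.\tag{4}$$
By Carathéodory's theorem for cones, we may assume that at most $N+1$ of these multipliers are nonzero.

Define
$$M^0_{\ell p}=\sum_{i\text{ tame},\ \lambda_{\ell i}>q^4}g_i(p).$$
For each wild $i$, let $M^i_{\ell p}=1$ if $\lambda_{\ell i}\,g_i(p)>q^4$, and $M^i_{\ell p}=0$ otherwise. We take
$$M=M^0+\sum_{i\text{ wild}}M^i.$$

*Case 1. The pair $(\ell,p)$ is near.* Every term of (4) is less than $q^4$. So $M^i_{\ell p}=0$ for all wild $i$. If $i$ is tame and $\lambda_{\ell i}>q^4$, then $g_i(p)<1$, and hence $g_i(p)=0$ by (3). Thus $M_{\ell p}=0$.

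*Case 2. The pair $(\ell,p)$ is far.* The sum (4) is at least $q^6$. By (2), one of its terms satisfies
$$\lambda_{\ell i}\,g_i(p)\ge\frac{q^6}{N+1}>\Delta q^4.$$
If $i$ is wild, then $M^i_{\ell p}=1$. If $i$ is tame, then (3) gives $\lambda_{\ell i}>q^4$ and $g_i(p)\ge1$, so $M^0_{\ell p}\ge1$. In both cases $M_{\ell p}\ge1$.

It remains to bound the trace norm. The rows of $M^0$ are sums of functions $g_i$, so $M^0$ has rank at most $N+1$. Its entries are at most $(N+1)\Delta$. By (N2),
$$\|M^0\|_{\rm tr}\le(N+1)^{3/2}\Delta\sqrt{|L|\,|X|}.$$
For wild $i$, order the $2^{6m}$ columns by nonincreasing value of $g_i$. The ones in each row of $M^i$ then form an initial segment, and Lemma 6 gives
$$\|M^i\|_{\rm tr}\le(6m+1)\sqrt{|L|\,|X|}.$$
The lemma follows by adding these bounds. □

**Phase 3: Near and far pairs look alike.** Let $B$ be the matrix indexed by $L\times X$ that has entry $+1$ on far pairs, $-1$ on near pairs, and $0$ elsewhere.

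**Lemma 11.** *We have $\|B\|\le4q^4$.*

*Proof.* Write $t=q^2$, $W=q^3$ and $A=q^4$. For a finitely supported function $\phi$ on $\mathbb Z$, let $\|\phi\|_1=\sum_z|\phi(z)|$, and let $\phi^{h}$ denote the translate $z\mapsto\phi(z+h)$.

Let $\kappa$ be the function that equals $-1$ on $[0,t)$, $+1$ on $[W,W+t)$, and $0$ elsewhere. Then $B_{\ell p}=\kappa(s(\ell,p))$. Let $T(z)=\max\{0,t-|z|\}$. We have
$$\|T\|_1=t^2,\qquad\|T-T^{1}\|_1=2t,\qquad\sum_{s\in\mathbb Z}\kappa(s)\kappa(s+z)=(2T-T^{W}-T^{-W})(z).$$
For $d\in\mathbb Z$, define
$$S_d(z)=\sum_{a=0}^{A-1}T(z+ad),\qquad K_d=2S_d-S_d^{W}-S_d^{-W}.$$
By Lemma 9, the range of $b$ in $L$ includes every value that contributes a nonzero entry. Therefore the entry of $B^{\mathsf T}B$ in row $(u,v)$ and column $(u+z,v+d)$ is
$$\sum_{a=0}^{A-1}\sum_{b\in\mathbb Z}\kappa(u+av-b)\,\kappa(u+av-b+z+ad)=K_d(z).$$
By (N3),
$$\|B\|^2\le\sum_{|d|<q}\|K_d\|_1.\tag{5}$$

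For $d=0$ we have $\|K_0\|_1\le4At^2$. Since $T$ is even, $\|K_{-d}\|_1=\|K_d\|_1$. So let $d\ge1$, and put $\omega(h)=\|S_d-S_d^{h}\|_1$. The function $\omega$ is even and subadditive, and $\|K_d\|_1\le2\omega(W)$.

The difference $S_d-S_d^{d}$ telescopes to $T-T^{Ad}$, so $\omega(d)\le2t^2$. Comparing term by term gives $\omega(1)\le2At$. Write $W=jd+r$ with $0\le r<d$. Then $j\le W$, and hence
$$\omega(W)\le j\,\omega(d)+r\,\omega(1)\le2Wt^2+2Atd.$$
Substituting in (5), and using $qW=A$ and $q^2=t$, we find
$$\|B\|^2\le4At^2+2\sum_{d=1}^{q-1}(4Wt^2+4Atd)\le4At^2+8qWt^2+4Atq^2=16At^2=16q^8.\qquad\square$$

**Phase 4: Comparing the norms.** Let $M$ be the matrix of Lemma 10. It vanishes wherever $B$ is negative, and it is at least $1$ on each of the $q^{12}$ far pairs. By (N1) and Lemmas 9, 10 and 11,
$$q^{12}\le\sum_{\ell,p}B_{\ell p}M_{\ell p}\le\|B\|\,\|M\|_{\rm tr}\le4q^4\cdot Y\sqrt{3q^{15}}.$$
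Thus $Y\ge\sqrt q/(4\sqrt3)\ge\sqrt q/7$, which is (1). Taking $N$, $\Delta$ and $k$ at most $r=\mathrm{gc}(\Pi_m)$ gives $(r+1)^{3/2}r+(6m+1)r\ge2^{m/2}/7$. So $r=\Omega(2^{m/5})$, and Proposition 8 is proved. □

## 4. Applications

By Lemma 4, Inequality (1) holds for every formulation of every polytope $P$ with $\Pi_m\preceq P$. It remains to find $\Pi_m$ in the polytopes of interest.

**4.1. Linear orders and cuts.**

*Proof of Theorem 1.* Let $m=\lfloor n/12\rfloor$. For $y\in\{0,1\}^{6m}$, put
$$u=\sum_{i=1}^{5m}2^{i-1}y_i,\qquad v=\sum_{i=1}^{m}2^{i-1}y_{5m+i}.$$
As $y$ varies, $(u,v)$ ranges over $X$. Since $y_i=y_i^2$, the five coordinates of $\nu(u,v)$ are linear in the products $y_iy_j$. So $\Pi_m$ is a linear image of $P^{6m}_{\rm BQ}$.

Deleting nodes projects $P^n_{\rm LO}$ onto $P^{12m}_{\rm LO}$, and $P^n_{\rm CUT}$ onto $P^{6m+1}_{\rm CUT}$. By Section 2.3, we have $\Pi_m\preceq P$ in all four cases. Now $6m+1\le n$ and $m\ge(n-11)/12$, so (1) implies the stated inequality. It follows that $\mathrm{gc}(P)=2^{\Omega(n)}$.

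For the upper bound, we give formulations with $2^{O(n)}$ variables and inequalities. The cut polytope is an image of a simplex with $2^{n-1}$ vertices. Linear orders correspond to paths from $\emptyset$ to $\{1,\dots,n\}$ in the digraph of all subsets, with arcs $S\to S\cup\{i\}$ for $i\notin S$. The path polytope of this acyclic digraph is described by flow conservation and nonnegativity. Element $i$ precedes $j$ exactly when the path uses an arc $S\to S\cup\{i\}$ with $j\notin S$, so the path polytope projects onto $P^n_{\rm LO}$. Finally,
$$P^n_{\rm AC}=\{x:0\le x\le x'\text{ for some }x'\in P^n_{\rm LO}\},$$
and $P^n_{\rm DC}$ is affinely equivalent to $P^n_{\rm AC}$. □

*Proof of Corollary 2.* Describe $Q$ by equations and one inequality per facet, and choose vertices of $Q$ as lifts. The spread of a facet does not depend on the inequality chosen to define it.

Let $\Delta=1+2^{n/50}$. Then $(N+1)^{3/2}\Delta=O(2^{0.035n})$, which is $o(2^{n/24})$. By Theorem 1, for large $n$, at least $2^{n/25}$ facets have spread larger than $\Delta$. A facet that violates (i) has spread at most $1+N2^{n/100}\le\Delta$, by Lemma 5(i). A facet that violates (ii) has spread at most $2^{n/50}$, by Lemma 5(ii). □

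**4.2. Stable sets, knapsacks and tours.** Because $\Pi_m$ has only five coordinates, we do not need all the products $y_iy_j$. Three integer multiplications suffice. Harvey and van der Hoeven [13] proved that two $m$-bit integers can be multiplied by a Boolean circuit with $O(m\log m)$ gates of fan-in two.

**Lemma 12.** *For $m\ge2$, there is a graph $G_m$ with $O(m\log m)$ vertices and edges, and no isolated vertex, whose stable set polytope satisfies $\Pi_m\preceq\mathrm{STAB}(G_m)$.*

*Proof.* Take a circuit of size $O(m\log m)$ that computes the bits of $u^2$, $uv$ and $v^2$ from the $6m$ bits of $u$ and $v$. For each input, create a clique with two vertices, one for each value. For each gate, create a clique with four vertices, one for each pair of values of its arguments. Every vertex thus determines a value of its input or gate. Whenever $h$ supplies an argument of a gate $g$, join each vertex of $h$ to the vertices of $g$ that assume the opposite value for this argument.

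The stable sets meeting all these cliques are the vertices of a face of $\mathrm{STAB}(G_m)$. They correspond bijectively to the computations of the circuit. On this face, the value of each input and gate is a linear function, and hence so is $\nu(u,v)$. □

*Proof of Theorem 3.* Let $G=G_m$, with vertices $1,\dots,h$. In each case we find a polytope $P$ of size $O(m\log m)$ with $\mathrm{STAB}(G)\preceq P$. The theorem then follows from Lemma 4, Proposition 8 and Lemma 12, by choosing $m=\Theta(n/\log n)$. Part (i) needs nothing more. The other parts use standard reductions going back to Karp [15].

(ii) Take two nodes $i,i'$ and an arc $i'i$ for each vertex $i$. Add the arcs $ij'$ and $ji'$ for each edge $ij$. Consider the face on which all arcs of the second kind are present. Adding the arcs $i'i$ with $i\in S$ keeps the digraph acyclic exactly when $S$ is stable. So this face is affinely equivalent to $\mathrm{STAB}(G)$.

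(iii) Number the edges $e_1,\dots,e_r$, with $e_j=a_jb_j$, and introduce a variable $y_j$ for each. Consider the knapsack inequality
$$\sum_{j=1}^r4^j(x_{a_j}+x_{b_j}+y_j)\le\sum_{j=1}^r4^j.$$
At a 0/1-point, each bracket lies in $\{0,1,2,3\}$. So equality holds exactly when every bracket equals $1$. The corresponding face projects onto $\mathrm{STAB}(G)$.

(iv) We first build a digraph. It has nodes $s_1,\dots,s_h$, with $s_{h+1}=s_1$, and nodes $(i,e,0)$ and $(i,e,1)$ for each end $i$ of each edge $e$. For each vertex $i$, with incident edges $e_1,\dots,e_d$, it contains the *bypass* arc $s_is_{i+1}$ and the dipath
$$s_i,\ (i,e_1,0),\ (i,e_1,1),\ \dots,\ (i,e_d,0),\ (i,e_d,1),\ s_{i+1}.$$
For each edge $e=ij$ and each $\varepsilon\in\{0,1\}$, it also contains both arcs between $(i,e,\varepsilon)$ and $(j,e,\varepsilon)$.

A Hamiltonian dicycle that enters the four nodes of $e=ij$ at $(i,e,0)$ must leave them at $(i,e,1)$. Otherwise it would leave at $(j,e,1)$ after exactly three nodes. The fourth node would then be either $(j,e,0)$, with no available successor, or $(i,e,1)$, with no available predecessor.

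Hence the dicycle goes from $s_i$ to $s_{i+1}$ either by the bypass or through the node sets of all edges at $i$. Since all nodes are visited, the bypassed vertices form a stable set. Conversely, every stable set arises in this way. Indeed, if $j$ is bypassed and $e=ij$, we visit $(i,e,0),(j,e,0),(j,e,1),(i,e,1)$ in this order.

Now replace each node $w$ by an undirected path $w^-w^0w^+$, and each arc from $w$ to $z$ by the edge $w^+z^-$. The Hamiltonian cycles of the resulting graph correspond to the Hamiltonian dicycles of the digraph. Subdivide one edge $w^-w^0$ until there are exactly $n$ nodes. The tours of this graph form a face of the traveling salesman polytope, and the bypass coordinates project this face onto $\mathrm{STAB}(G)$. □

**4.3. Boolean constraint problems.** Let $\Gamma$ be a finite set of Boolean relations. An *instance* $\varphi$ is a conjunction of constraints from $\Gamma$, and its *size* is its number of variables plus its number of constraints. Let $P(\varphi)$ be the convex hull of its solutions.

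A relation is *definable* from a set of relations if it is a projection of the solution set of a conjunction of these relations and equalities. We use the following consequence of Post's classification; see Takhanov [22, Section 3]. Exactly one of the following holds.

- (E) All relations of $\Gamma$ are definable from $x=0$, $x=1$ and $x\le y$, or all of them are definable from $x=0$ and $x\ne y$.
- (H) One of the relations $x\vee y$, $\bar x\vee\bar y$ and $x\oplus y\oplus z=0$ is definable from $\Gamma$, $x=0$ and $x=1$.

Linear optimization over the solutions of an instance is polynomial in Case (E) and NP-hard in Case (H).

**Theorem 13.** *In Case (E), every satisfiable instance $\varphi$ of size $n$ has $\mathrm{gc}(P(\varphi))=O(n)$. In Case (H), for all large $n$, some instance $\varphi$ of size at most $n$ has $\mathrm{gc}(P(\varphi))=2^{\Omega(n/\log n)}$. The implied constants depend on $\Gamma$.*

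*Proof.* In Case (E), replace each constraint by its definition, write $x\ne y$ as $x+y=1$, and add the bounds $0\le x\le1$. The resulting system has size $O(n)$. It is integral. In the first subcase it is a system of difference constraints. In the second, satisfiability lets us complement variables so that only equalities and constants remain. Its solution set therefore projects onto $P(\varphi)$.

In Case (H), constants can be imposed by passing to a face, and equalities by identifying variables. So it suffices to treat each of the three relations. Imposing $\bar x_i\vee\bar x_j$ or $x_i\vee x_j$ on the edges of $G_m$ gives $\mathrm{STAB}(G_m)$, up to complementation. For the third relation, impose $x_i\oplus x_j\oplus y_{ij}=0$ on each edge. Then $x_i+x_j-y_{ij}=2x_ix_j\ge0$ for every solution. The face on which all these inequalities are tight projects onto $\mathrm{STAB}(G_m)$. Lemmas 4 and 12 and Proposition 8 complete the proof. □

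## 5. Further remarks

Some hypothesis on the lifts is needed before one can speak of large coefficients. The facet coefficients of a 0/1-polytope in $\mathbb R^d$ have $O(d\log d)$ bits. If we introduce the variables $2^jx_i$ and the constants $2^j$ through doubling equations, we can write every facet with coefficients $0,\pm1$, using polynomially many variables. This trick leaves the spreads unchanged, which is why we defined gc in terms of spreads.

Section 3 uses the equality between $\Pi_m$ and the projection of the formulation only to know that the inequalities $f_\ell\ge0$ are valid. These inequalities are squares. Hence (1) also holds for linear formulations, with lifts of the vertices of $P^{6m}_{\rm BQ}$, of any polyhedron lying between $P^{6m}_{\rm BQ}$ and its standard semidefinite relaxation. For the same reason, the method says nothing about semidefinite formulations.

We have not shown that *every* NP-hard problem has superpolynomial geometric complexity. Such a statement would imply $\mathrm{NP}\ne\mathrm{UP}$, because the witnesses of an unambiguous verifier span at most a point. In the other direction, one can optimize over $\Pi_m$ in time polynomial in $m$ and the size of the objective, by a result of Del Pia and Weismantel [6]. But $\Pi_m$ is not a 0/1-polytope. We do not know a family of 0/1-polytopes with polynomial-time optimization and superpolynomial geometric complexity.

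Two quantitative questions also remain. Can the factor $\log n$ be removed from Theorem 3? And if the number of variables is polynomial, must some facet in Corollary 2 have coefficients of size $2^{\Omega(n^2)}$?
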